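# The Graphical Gauge Model on Bipartite Graphs: A Computational Threshold at One Fermion Flavor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernyak and Chertkov averaged a fermion determinant over a $\mathbb Z_2$ gauge field on a graph and obtained the monomer-dimer model, whose partition function can be approximated efficiently. We ask how far this extends when the determinant is raised to a power $p$, the number of flavors. We show that: (a) for every real $p>1$ and every sufficiently small fixed mass, approximating the partition function within a certain exponential factor is NP-hard, already on unweighted bipartite graphs of maximum degree three; (b) in the same range, there are such graphs on which single-edge Monte Carlo dynamics of the gauge field relaxes exponentially slowly; (c) for $0<p\le1$, this dynamics relaxes in time polynomial in the graph size and the inverse mass on every bipartite graph, which gives a randomized approximation scheme. On bipartite graphs, the original model therefore sits exactly at the threshold for tractability at all fixed masses.

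---

In a lattice gauge theory, integrating out the fermions leaves one determinant for each flavor. The gauge field is then distributed according to a power of the determinant. This power need not be an integer, since fractional powers are routinely used with staggered fermions.

Chernyak and Chertkov [1] studied the one-flavor $\mathbb Z_2$ theory with no pure gauge action on an arbitrary graph. They called it the Graphical Gauge Model (GGM) and showed that it equals the Monomer-Dimer (MD) model, an identity that goes back to Godsil and Gutman [2]. They proposed extending the approach to further fields and speculated that it could yield approximation schemes for other hard counting problems. The MD model itself has no phase transition at positive monomer weight [3]. It has a fully polynomial randomized approximation scheme (FPRAS) [4], and a deterministic scheme for bounded degree and fixed weights [5]. In this paper we determine how many flavors this tractability can tolerate.

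Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. Orient the edges arbitrarily and fix a mass $x>0$. For a gauge field $\sigma\in\{\pm1\}^E$, let $H(\sigma)$ have diagonal entries $x$, entries $H_{ab}=-H_{ba}=\sigma_{ab}$ for each oriented edge $(a,b)$, and zeros elsewhere. Its determinant is positive. Define

$$
Z_p(G,x)=\mathbb E\,[\det H(\sigma)]^p,\qquad \pi_p(\sigma)\propto[\det H(\sigma)]^p,\tag{1}
$$

where $\mathbb E$ is the uniform average. Then $Z_1$ is the GGM of [1], that is, the MD partition function with monomer weight $x$ and dimer weight $1$. The *Glauber dynamics* picks a uniformly random edge and resamples its sign from $\pi_p$, given all other signs. Its relaxation time $t_{\rm rel}$ is the inverse of its spectral gap. Our two results are the following.

- **Theorem 1 (more than one flavor).** For every real $p>1$ there are $x_0,c>0$ such that the following hold for every fixed $x\in(0,x_0]$.

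  (a) It is NP-hard to approximate $Z_p(G,x)$ within a factor $e^{cn}$ on bipartite graphs of maximum degree three.

  (b) There are arbitrarily large bipartite graphs of maximum degree three with $t_{\rm rel}\ge e^{cn}$.

- **Theorem 2 (at most one flavor).** For $0<p\le1$, every $x>0$ and every bipartite graph,
$$
t_{\rm rel}\le4m^3(1+2/x)^{6p}.\tag{2}
$$
For fixed rational $p$ in this range and rational $x$, a randomized algorithm approximates $Z_p$ to relative error $\varepsilon$ in time polynomial in the input length, $1/x$ and $1/\varepsilon$.

We add three comments. First, Theorem 1(a) excludes any efficient analogue of the GGM–MD correspondence for $p>1$. Unless $\mathrm{NP}=\mathrm{RP}$, no reduction to MD models with fixed positive weights, and no truncated series of determinants, can approximate $Z_p$ in polynomial time at all fixed masses. Second, $Z_2/Z_1^2$ is the normalized second moment of the Godsil–Gutman estimator, which controls the number of samples the estimator needs [6]. Since $Z_1$ can be approximated [5], this ratio is also NP-hard to approximate within an exponential factor at small mass. Third, Theorem 1(b) needs no complexity assumption.

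The closest hardness results known to us concern principal minors of positive semidefinite input matrices. Ohsaka [7] treated sums of their $p$-th powers for $p\ge10^{10^{13}}$, and Ohsaka and Matsuoka [8] treated sums of products of minors of three matrices. In (1) the input is only an unweighted graph, and we know of no earlier inapproximability result for it at any $p$. Amplifying a four-terminal gadget by chaining is a familiar technique, used for example for the six-vertex model [9]. The new ingredient is a gadget that works for every $p>1$.

Theorem 2 shows that the range of $p$ in Theorem 1 cannot be enlarged. It uses the log-concavity theory of Anari, Liu, Oveis Gharan and Vinzant [10] and of Brändén and Huh [11]. Its proof compares configurations through states with defects, in the spirit of [4] and of the recent schemes for common bases of two matroids [12, 13]. We claim no priority for that method, and include a full proof of the inequality we need.

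Section I constructs the gadget and proves Theorem 1. Section II proves Theorem 2, using an inequality established in Appendix A. Section III summarizes the results and lists open questions.

## I. MORE THAN ONE FLAVOR

### A. Partition Function as a Norm

Throughout this Section $q=2p>2$ and $\|f\|_q=(\mathbb E|f|^q)^{1/q}$. For a signed bipartite graph $F$, let $D(F)$ be the determinant of its signed biadjacency matrix. We set $D(F)=0$ if the color classes differ in size, and $D(F)=1$ if $F$ has no vertices.

Let $G$ have color classes $L,R$ and signed biadjacency matrix $B$, with edges oriented from $L$ to $R$. The Schur complement and Cauchy–Binet formulas give

$$
\det H=x^{|L|-|R|}\det(x^2I+B^{T}B)=\sum_{S\subseteq V}x^{|S|}D(G-S)^2.\tag{3}
$$

Writing $\Psi=(\det H)^{1/2}$, we therefore have

$$
Z_p=\|\Psi\|_q^q,\qquad |D(G)|\le\Psi\le\sum_{S\subseteq V}x^{|S|/2}\,|D(G-S)|.\tag{4}
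$$

### B. Pairing Gadget

We first show that for $q>2$ the gauge field can bind two fermions arbitrarily strongly. Two fermions can choose among $N$ channels in about $N^2/2$ ways, so exclusion costs them a factor $2$ relative to independent particles. On the other hand, the $q$-th absolute moment of a $2\times2$ sign determinant is $2^{q-1}$. This gain exceeds the cost precisely when $q>2$.

**Lemma 1.** *For every $q>2$ and $0<\theta\le1/2$ there is a bipartite graph $\Gamma$ of maximum degree three with the following properties. It has a set $T_*$ of four terminals, two in each color class, each adjacent to exactly one vertex, which is not a terminal. For $T\subseteq T_*$ put $f_T=D(\Gamma-(T_*\setminus T))$, and let $\beta=\|f_{T_*}\|_q^{1/4}$. Then $\beta>0$ and*

$$
|f_\varnothing|=1,\qquad \|f_T\|_q\le\theta\beta^{|T|}\quad(\varnothing\ne T\ne T_*),\qquad \mathbb P(f_{T_*}\ne0)\le\theta^q.\tag{5}
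$$

*Proof.* We begin with an acyclic directed network. A *diamond* consists of two internally disjoint directed paths of length two with common endpoints. A *wire* is a chain of $\ell$ diamonds. Take two sources, then $k$ layers of $N$ wires each, then two sinks. Connect each source or wire to every wire or sink at the next level.

To keep degrees small, make these connections through binary trees. Each wire ends in an outgoing tree and begins with an incoming tree. Each source and sink is joined to the root of its own tree by one arc. Each connection is a separate arc, called a *link*, from a leaf of an outgoing tree to a leaf of an incoming tree. All in-degrees and out-degrees are at most two.

To obtain $\Gamma$, split each internal node $v$ into vertices $v^-,v^+$ joined by an edge, and replace each arc $u\to v$ by the edge $u^+v^-$. Sources count as $+$ vertices and sinks as $-$ vertices. They are the terminals. This graph is bipartite with maximum degree three.

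In a topological order, the internal block of the biadjacency matrix is $\Lambda+A$. Here $\Lambda$ is a diagonal matrix of signs and $A$ is strictly triangular, so $|f_\varnothing|=1$. Let $M$ be the $2\times2$ Schur complement of this block. If $T$ has equally many sources and sinks, $f_T$ is the corresponding minor of $M$, up to sign. Otherwise $f_T=0$.

Expanding $(\Lambda+A)^{-1}$ shows that $M_{ij}$ is a sum over directed paths from source $i$ to sink $j$. Each path contributes the product of its arc signs and of $-\Lambda_{vv}$ over its internal nodes. Absorb $-\Lambda_{vv}$ into the arcs entering $v$. The resulting arc signs are again independent and uniform. Hence

$$
M=J_0\,\Xi_1J_1\,\Xi_2\cdots\Xi_kJ_k,\tag{6}
$$

where the $J_i$ describe the connections and the diagonal matrices $\Xi_i$ describe the wires. Every entry of every $J_i$ contains its own link sign. These entries are thus independent uniform signs, independent of the $\Xi_i$.

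A diamond contributes $0$ with probability $1/2$, and $\pm2$ otherwise. Put $\delta=2^{-\ell}$. Each wire is independently *open* with probability $\delta$. It contributes $\pm\delta^{-1}$ when open and $0$ otherwise.

Fix $N$ and $k$, let $\delta\to0$, and consider an $r\times r$ minor of $M$, with $r=1$ or $2$. It vanishes if some layer has fewer than $r$ open wires. With probability $(1+O(\delta))[\binom Nr\delta^r]^k$, every layer has exactly $r$ open wires. In that case the minor is $\pm\delta^{-rk}$ times a product of $k+1$ independent $r\times r$ sign determinants. The remaining event has probability $O(\delta^{rk+1})$, and on it the minor is $O(\delta^{-rk})$. Therefore

$$
\begin{aligned}
\mathbb E|M_{ij}|^q&=(1+O(\delta))\,\big[N\delta^{1-q}\big]^k,\\
\mathbb E|\det M|^q&=(1+O(\delta))\,\Big[\tbinom N2\delta^{2(1-q)}\Big]^k\,2^{(q-1)(k+1)},
\end{aligned}
$$

and consequently

$$
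\lim_{\ell\to\infty}\frac{\mathbb E|\det M|^q}{(\mathbb E|M_{ij}|^q)^2}=2^{q-1}\Big[2^{q-2}\Big(1-\frac1N\Big)\Big]^k.\tag{7}
$$

Since $q>2$, we can choose $N$ so that the bracket exceeds one. Next choose $k$ so that (7) exceeds $\theta^{-2q}$. For large $\ell$ we then have $\|M_{ij}\|_q\le\theta\|\det M\|_q^{1/2}=\theta\beta^2$. Finally, $\det M\ne0$ requires an open wire in the first layer. This has probability at most $N\delta$, which is at most $\theta^q$ for large $\ell$. ∎

We call a gadget *active* if $f_{T_*}\ne0$. The sign of a terminal's edge enters $f_T$ only as an overall factor. Activity therefore depends only on the *internal signs*, those on edges that do not meet a terminal.

### C. From Gadgets to Hypergraph Matchings

Consider a hypergraph on $U=U_1\sqcup\dots\sqcup U_4$, with $|U_i|=\nu$. Assume that each hyperedge has one element in each $U_i$, and that each element belongs to at most three hyperedges.

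Build $G$ by taking a copy of $\Gamma$ for each hyperedge $g$. Identify its sources with the elements of $g$ in $U_1,U_2$, and its sinks with those in $U_3,U_4$. The graph $G$ is bipartite, has maximum degree at most three, and satisfies $n\le(4+3|V(\Gamma)|)\nu$.

An *assignment* $\eta$ either sends an element of $U$ to a hyperedge containing it or leaves it unassigned. There are at most $2^{8\nu}$ assignments. Let $\eta_g$ be the set of terminals assigned to $g$, and let $u(\eta)$ count the unassigned elements. Sorting perfect matchings by the gadget that covers each terminal gives

$$
D(G)=\sum_{\eta:\,u(\eta)=0}\pm\prod_g f_{g,\eta_g}.\tag{8}
$$

The same expansion holds for $D(G-S)$. There the unassigned elements are those of $S\cap U$, and the other vertices of $S$ are deleted from their gadgets.

**Lower bound.** Suppose the hypergraph has a perfect matching $\mathcal M$, and let $\mathcal A$ be any event depending only on internal signs. Different terms in (8) contain different multilinear monomials in the signs of the terminal edges. Multiply (8) by the monomial belonging to $\mathcal M$ and average over these signs. Only one term survives. Jensen's inequality and (4) give

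$$
\|\mathbf 1_{\mathcal A}\Psi\|_q\ge\Big\|\mathbf 1_{\mathcal A}\prod_{g\in\mathcal M}f_{g,T_*}\Big\|_q.\tag{9}
$$

In particular, $\|\Psi\|_q\ge\beta^{4\nu}$.

**Upper bound.** For one gadget define

$$
F_T=\beta^{-|T|}\sum_{S\subseteq V(\Gamma)\setminus T_*}x^{|S|/2}\,\big|D\big(\Gamma-S-(T_*\setminus T)\big)\big|.
$$

As $x\to0$, this tends to $\beta^{-|T|}|f_T|$ for each of the finitely many sign configurations. Choose $x_0$ so that, for all $x\le x_0$, all $T$ and all signs,

$$
\sqrt x\le\theta\beta,\qquad F_T\le\beta^{-|T|}|f_T|+\theta.
$$

This choice depends on $\Gamma$ but not on the hypergraph. Insert the expansion of $D(G-S)$ into (4) and use $u(\eta)+\sum_g|\eta_g|=4\nu$. We obtain the pointwise bound

$$
\Psi\le\beta^{4\nu}\sum_\eta\theta^{u(\eta)}\prod_gF_{g,\eta_g}.\tag{10}
$$

Different gadgets have disjoint edge sets, so the factors in each product are independent. By (5),

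$$
\|F_T\|_q\le2\quad\text{for all }T,\qquad\|F_T\|_q\le2\theta\quad\text{for }\varnothing\ne T\ne T_*,\tag{11}
$$

$$
\|\mathbf 1_{\rm active}F_\varnothing\|_q\le2\theta,\qquad\|\mathbf 1_{\rm inactive}F_{T_*}\|_q\le2\theta.\tag{12}
$$

### D. Hardness of Approximation

We use Petrank's theorem [14] on three-dimensional matching with three classes of size $\nu$ and at most three triples containing each element. It provides an absolute constant $\epsilon>0$ for which the following cases are NP-hard to distinguish: there is a perfect matching, or every matching has at most $(1-\epsilon)\nu$ triples. Duplicating the third class turns such an instance into a hypergraph of the kind considered above.

Fix $\theta$, for this Subsection and the next, so that

$$
\theta^{\epsilon}\le2^{-12},\qquad\theta^{1/32}\le2^{-14}.\tag{13}
$$

This fixes $\Gamma$, $\beta$ and $x_0$ in terms of $p$.

If a perfect matching exists, (9) gives $Z_p\ge\beta^{4q\nu}$.

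Suppose instead that every matching has at most $(1-\epsilon)\nu$ hyperedges. For any $\eta$, the hyperedges with $\eta_g=T_*$ form a matching, which misses at least $4\epsilon\nu$ elements. Each missed element is unassigned or is assigned to a gadget with $1\le|\eta_g|\le3$. Thus $u(\eta)$ plus the number of such gadgets is at least $\epsilon\nu$. There are at most $3\nu$ gadgets, so (10), (11) and (13) yield

$$
\|\Psi\|_q\le\beta^{4\nu}\,2^{8\nu}\,2^{3\nu}\,\theta^{\epsilon\nu}\le2^{-\nu}\beta^{4\nu}.
$$

The values of $Z_p$ in the two cases are therefore separated by a factor $2^{q\nu}$. Fix a rational number $\lambda$ strictly between $2^{-q}\beta^{4q}$ and $\beta^{4q}$. Since $n=O(\nu)$, for small enough $c>0$ an $e^{cn}$-approximation distinguishes the cases by comparison with $\lambda^\nu$. This proves Theorem 1(a). ∎

### E. Bottleneck for the Gauge Field

Let $X$ be a 4-regular bipartite Ramanujan graph with classes $X_0,X_1$ of even size $\nu$. Arbitrarily large ones are obtained by repeated 2-lifts of $K_{4,4}$ [15]. The second eigenvalue is at most $2\sqrt3$. Hence every vertex set $W$ with $\nu/2\le|W|\le3\nu/2$ has at least

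$$
(4-2\sqrt3)\,\frac{|W|(2\nu-|W|)}{2\nu}\ge\frac\nu8\tag{14}
$$

boundary edges.

Take the edges of $X$ as elements and the vertices of $X$ as hyperedges. A proper 4-edge-coloring, which exists by König's theorem, supplies the classes $U_i$. Both $X_0$ and $X_1$ are perfect matchings of this hypergraph. Build $G$ as before, and let $Y(\sigma)$ be the number of active gadgets in $X_0$.

Apply (9) first with $\mathcal M=X_0$ and $\mathcal A=\{Y=\nu\}$, and then with $\mathcal M=X_1$ and $\mathcal A=\{Y=0\}$. A gadget is inactive with probability at least $1/2$ under the uniform measure, so

$$
\|\mathbf 1_{Y=\nu}\Psi\|_q\ge\beta^{4\nu},\qquad\|\mathbf 1_{Y=0}\Psi\|_q\ge2^{-\nu}\beta^{4\nu}.\tag{15}
$$

Now fix a set of active gadgets with $Y=\nu/2$, and an assignment $\eta$. Call $g$ *good* if it is active with $\eta_g=T_*$, or inactive with $\eta_g=\varnothing$. Call it *bad* otherwise.

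Apply (14) to the set $W$ consisting of the active vertices of $X_0$ and the inactive vertices of $X_1$. At least $\nu/8$ elements lie in two active gadgets or in two inactive gadgets. If both gadgets are good, they must be inactive, because an element cannot be assigned twice. The element is then unassigned. Every gadget contains four elements, so $u(\eta)$ plus the number of bad gadgets is at least $\nu/32$.

Prescribing the active set is a product event. By (11) and (12), each bad gadget contributes a factor at most $2\theta$ to the norm of a term of (10), and each good gadget at most $2$. There are $2\nu$ gadgets. Summing over at most $2^{2\nu}$ active sets and $2^{8\nu}$ assignments gives

$$
\|\mathbf 1_{Y=\nu/2}\Psi\|_q\le\beta^{4\nu}\big(2^{12}\theta^{1/32}\big)^\nu\le2^{-2\nu}\beta^{4\nu}.\tag{16}
$$

Let $\Omega$ be the less probable, under $\pi_p$, of $\{Y<\nu/2\}$ and $\{Y>\nu/2\}$. Then $\pi_p(\Omega)\le1/2$, and (15) and (16) give $\pi_p(Y=\nu/2)\le2^{-q\nu}\pi_p(\Omega)$.

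One update changes $Y$ by at most one, so every transition out of $\Omega$ enters $\{Y=\nu/2\}$. Using $\mathbf 1_\Omega$ as a test function for the spectral gap, we find

$$
\frac1{t_{\rm rel}}\le\frac{\pi_p(Y=\nu/2)}{\pi_p(\Omega)\,(1-\pi_p(\Omega))}\le2^{1-q\nu}.
$$

This proves Theorem 1(b). ∎

Activity is gauge invariant. The bottleneck therefore persists if gauge transformations are added to the dynamics.

## II. AT MOST ONE FLAVOR

Let $0<p\le1$. We associate two symbols $e^+,e^-$ with each edge. A gauge field is then a *transversal*, that is, a choice of one symbol from each of the $m$ pairs. Our plan is to extend its weight to all $m$-element sets of symbols in a log-concave way.

Weights $w(S)$ on the $m$-element sets are called *Lorentzian* if their generating polynomial $\sum_Sw(S)y^S$ is Lorentzian in the sense of [11]. We need two facts.

- For a positive semidefinite matrix $\mathcal L$ and $0<p\le1$, the weights $(\det\mathcal L_{S,S})^p$ are Lorentzian. This is [10, Corollary 1.8], together with [11, Theorem 2.30].
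- Differentiating a Lorentzian polynomial of degree $m$ along $m-2$ nonnegative directions gives a quadratic form with at most one positive eigenvalue [11, Corollary 2.11].

Write $\sigma^e$ for $\sigma$ with the sign at $e$ reversed. The following lemma is proved in Appendix A.

**Lemma 2.** *Let $w$ be positive Lorentzian weights, and let $\kappa\ge1$. Suppose $w(S)\le\kappa w(\sigma)$ whenever $S$ is obtained from a transversal $\sigma$ by exchanging one symbol for another. Then the measure $\mu\propto w$ on transversals satisfies*

$$
\operatorname{Var}_\mu f\le m^2\kappa^2\,\mathcal D(f),\qquad\mathcal D(f)=\sum_e\mathbb E_\mu\big(f(\sigma)-f(\sigma^e)\big)^2.\tag{17}
$$

*The same holds after conditioning on any set of signs.*

We now construct the weights. Isolated vertices contribute only a constant factor to $\det H$, so assume there are none. Let $(\mathbf u_a)_{a\in V}$ be an orthonormal basis of $\mathbb R^V$. By (3), $\det H(\sigma)$ is proportional to the Gram determinant of the vectors

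$$
\mathbf c_b(\sigma)=x\,\mathbf u_b+\sum_{a\sim b}\sigma_{ab}\mathbf u_a,\qquad b\in R.
$$

To obtain one vector per edge, add an orthogonal auxiliary space $\mathbb R^{d_b-1}$ for each $b\in R$, where $d_b$ is the degree of $b$. Assign to the edges $e$ at $b$ vectors $\mathbf z_e$ in this space: its standard basis vectors and minus their sum. These vectors sum to zero, and any $d_b-1$ of them span unit volume. For $e=(a,b)$ set

$$
\mathbf v_{e^\pm}=\pm\mathbf u_a+\frac{x}{d_b}\mathbf u_b+t\,\mathbf z_e,\qquad
Q(S)=\lim_{t\to\infty}t^{-2(m-|R|)}\Big\|\bigwedge_{s\in S}\mathbf v_s\Big\|^2.\tag{18}
$$

The limit exists because the wedge product is a polynomial in $t$ of degree at most $m-|R|$, the total auxiliary dimension.

For a transversal $\sigma$, the $d_b$ vectors at $b$ sum to $\mathbf c_b(\sigma)$. Replace one of them by this sum. To leading order in $t$, the other $d_b-1$ vectors contribute the unit volume of the auxiliary space. Therefore

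$$
Q(\sigma)=\det\operatorname{Gram}\big(\mathbf c_b(\sigma):b\in R\big)\ \propto\ \det H(\sigma).
$$

Now let $S$ be obtained from $\sigma$ by removing the symbol at $e=(a,b)$ and adding the unused symbol at $e'=(a',b')$.

If $e'=e$, the vector $\mathbf c_b$ in the Gram determinant is replaced by $\mathbf c_b-2\sigma_e\mathbf u_a$.

If $e'\ne e$, subtract the old vector at $e'$ from the added one, which leaves $\pm2\mathbf u_{a'}$. The $d_b-1$ old vectors remaining at $b$ contribute only the auxiliary volume. Thus $\mathbf c_b$ is replaced by $\pm2\mathbf u_{a'}$. This includes the case $b'=b$.

In both cases, $Q(S)/Q(\sigma)$ is the ratio of the squared distances of the new and old vectors from the span of the other vectors $\mathbf c_{b''}$. The old distance is at least $x$, because only $\mathbf c_b$ has a component along $\mathbf u_b$. The new distance is at most the old distance plus $2$. Hence

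$$
Q(S)^p\le\kappa\,Q(\sigma)^p,\qquad\kappa=(1+2/x)^{2p}.\tag{19}
$$

For finite $t$, add a small positive multiple of the identity to the Gram matrix of all $2m$ vectors $\mathbf v_s$. Choose it small enough to leave the limits (18) unchanged. The $p$-th powers of its rescaled principal minors are positive Lorentzian weights converging to $Q^p$. Since $Q(\sigma)>0$, they satisfy the hypothesis of Lemma 2 with $\kappa+o(1)$. Passing to the limit proves (17) for $\pi_p$ and for all its conditional measures.

By (19), the product of the two conditional probabilities of any one sign is at least $1/(4\kappa)$. The Dirichlet form of the Glauber dynamics is therefore at least $\mathcal D(f)/(4\kappa m)$. Together with (17), this gives $t_{\rm rel}\le4m^3\kappa^3$, which is (2).

It remains to estimate $Z_p$. Every gauge field has probability at least $(2\kappa)^{-m}$, and the heat-bath transition matrix has nonnegative spectrum. The gap bound thus gives polynomial-time approximate sampling, also with any signs held fixed. Let $\sigma^0$ be the all-plus field. Then

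$$
Z_p=2^{-m}\,[\det H(\sigma^0)]^p\big/\pi_p(\sigma^0).
$$

The denominator is a product of $m$ conditional probabilities, each at least $1/(1+\kappa)$. Estimating each by sampling, as in the standard reduction of [16], gives the required approximation. This completes the proof of Theorem 2. ∎

## III. SUMMARY AND CONCLUSIONS

We have located the limit of tractability of the GGM on bipartite graphs. Up to one flavor, the partition function can be approximated at every fixed mass, although for $p<1$ we use no MD representation. Above one flavor and at small mass, the gauge field can bind fermions in pairs. This produces both NP-hardness and an exponential bottleneck. The transition occurs where the factor $2^{q-2}$ in (7) crosses one.

Several questions remain open.

- Theorem 2 relies on the Gram representation (3). We do not know whether (2), or another polynomial bound, holds on non-bipartite graphs.
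- Our mass bound $x_0(p)$ is extremely small, and the gadget grows as $p\downarrow1$. The true hardness threshold in the $(p,x)$ plane is not determined here.
- The graphs in Theorem 1 are specially constructed. The theorem does not decide whether a transition occurs on the square or cubic lattice.
- It would be useful to know whether the threshold remains at one flavor for non-abelian gauge groups.

## References

[1] V. Y. Chernyak and M. Chertkov, *Fermions and loops on graphs. II. Monomer-dimer model as series of determinants*, arXiv:0809.3481 (2008).

[2] C. D. Godsil and I. Gutman, *On the matching polynomial of a graph*, in Algebraic Methods in Graph Theory, Vol. I (North-Holland, 1981), p. 241.

[3] O. J. Heilmann and E. H. Lieb, *Theory of monomer-dimer systems*, Commun. Math. Phys. **25**, 190 (1972).

[4] M. Jerrum and A. Sinclair, *Approximating the permanent*, SIAM J. Comput. **18**, 1149 (1989).

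[5] M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali, *Simple deterministic approximation algorithms for counting matchings*, STOC (2007).

[6] N. Karmarkar, R. Karp, R. Lipton, L. Lovász and M. Luby, *A Monte-Carlo algorithm for estimating the permanent*, SIAM J. Comput. **22**, 284 (1993).

[7] N. Ohsaka, *Some inapproximability results of MAP inference and exponentiated determinantal point processes*, J. Artif. Intell. Res. **73** (2022).

[8] N. Ohsaka and T. Matsuoka, *Computational complexity of normalizing constants for the product of determinantal point processes*, arXiv:2111.14148.

[9] J.-Y. Cai, T. Liu and P. Lu, *Approximability of the six-vertex model*, SODA (2019).

[10] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, *Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid*, arXiv:1811.01816.

[11] P. Brändén and J. Huh, *Lorentzian polynomials*, Ann. of Math. **192**, 821 (2020).

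[12] OpenAI, *Approximate counting of common bases of two matroids*, preprint, github.com/openai/math (2026).

[13] X. Chen and K. Liu, *An FPRAS for counting common bases of two matroids*, arXiv:2610.06724.

[14] E. Petrank, *The hardness of approximation: gap location*, Comput. Complexity **4**, 133 (1994).

[15] A. W. Marcus, D. A. Spielman and N. Srivastava, *Interlacing families I: Bipartite Ramanujan graphs of all degrees*, Ann. of Math. **182**, 307 (2015).

[16] M. Jerrum, L. Valiant and V. Vazirani, *Random generation of combinatorial structures from a uniform distribution*, Theor. Comput. Sci. **43**, 169 (1986).

## APPENDIX A: POINCARÉ INEQUALITY FOR TRANSVERSALS

Here we prove Lemma 2. Number the pairs $1,\dots,m$, and normalize the total weight of the transversals to one. Introduce commuting variables $y_j^\pm$ whose squares vanish, and put $s_j=y_j^++y_j^-$. Define a linear functional in degree $m$ by $\langle y^S\rangle=w(S)$.

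Let $\Pi$ be a product of $m-2$ linear forms with nonnegative coefficients. By the second fact in Section II, the quadratic form $h\mapsto\langle h^2\Pi\rangle$ has at most one positive eigenvalue. For linear forms $s$ and $z$ this gives

$$
\langle s^2\Pi\rangle>0,\quad\langle zs\Pi\rangle=0\quad\Longrightarrow\quad\langle z^2\Pi\rangle\le0.\tag{A1}
$$

This property and the exchange bound are the only hypotheses we use. Both are preserved by conditioning on signs.

**Splitting the difference of two conditional measures.** Put $W_\pm=\mu(\sigma_1=\pm)$ and

$$
h_\varnothing=y_1^+/W_+-y_1^-/W_-.
$$

For a string $\tau=(\tau_2,\dots,\tau_{j-1})$, write $y_\tau=\prod_{i=2}^{j-1}y_i^{\tau_i}$. We recursively construct linear forms $h_\tau$ satisfying the balance condition

$$
\langle h_\tau y_\tau s_j\cdots s_m\rangle=0.\tag{A2}
$$

It holds for the empty string. Given $h_\tau$ with $j\le m$, define

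$$
\Pi_\tau=y_\tau s_{j+1}\cdots s_m,\qquad a_\tau=\langle y_j^+y_j^-\Pi_\tau\rangle>0,\qquad v_\tau=-\langle h_\tau y_j^+\Pi_\tau\rangle/a_\tau,
$$

and set $h_{\tau\pm}=h_\tau\pm v_\tau y_j^\mp$. By (A2),

$$
\langle h_\tau y_j^\pm\Pi_\tau\rangle=\mp v_\tau a_\tau,\tag{A3}
$$

so both new forms are balanced. Direct multiplication also gives

$$
\sum_\pm h_{\tau\pm}\,y_j^\pm=h_\tau s_j,\qquad\sum_\pm h_{\tau\pm}^2\,y_j^\pm=h_\tau^2s_j.\tag{A4}
$$

**Bounding the coefficients.** Apply (A1) with $s=s_j$, $\Pi=\Pi_\tau$ and $z=h_\tau+v_\tau(y_j^--y_j^+)$. Using (A3), we obtain

$$
0\ge\langle z^2\Pi_\tau\rangle=\langle h_\tau^2\Pi_\tau\rangle+2v_\tau^2a_\tau.
$$

Sum over all strings $(\tau_2,\dots,\tau_{j-1})$ and iterate the second identity in (A4). This yields

$$
\sum_\tau2v_\tau^2a_\tau\le-\Big\langle h_\varnothing^2\prod_{i\ne1,j}s_i\Big\rangle
=\frac{2}{W_+W_-}\Big\langle y_1^+y_1^-\prod_{i\ne1,j}s_i\Big\rangle\le\frac{\kappa}{W_+W_-}.\tag{A5}
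$$

For the last step, exchange either symbol of pair $1$ for $j^+$. Each of these two operations maps the sets counted by the last bracket injectively to transversals. The bracket is therefore at most $\kappa\min(W_+,W_-)\le\kappa/2$.

From now on $\tau=(\tau_2,\dots,\tau_m)$ is a complete string, regarded as a set of $m-1$ symbols. For a symbol $i\notin\tau$, let $h_{\tau,i}$ be its coefficient in $h_\tau$. The symbols of pair $1$ have coefficients $\pm1/W_\pm$. The unused symbol of pair $j$ has coefficient $\pm v_{(\tau_2,\dots,\tau_{j-1})}$. Thus (A5) implies

$$
\sum_{\tau}\sum_{i\notin\tau}h_{\tau,i}^2\,w(\tau\cup i)\le\frac1{W_+}+\frac1{W_-}+\frac{(m-1)\kappa}{W_+W_-}\le\frac{m\kappa}{W_+W_-}.\tag{A6}
$$

**Bounding the variance.** Extend $f$ to sets in which pair $1$ is empty, one pair $j$ is full, and every other pair has one symbol. Give such a set the value of $f$ at the transversal with $\sigma_1=\sigma_j=+$ and the same remaining signs.

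The first identity in (A4) gives $\sum_\tau h_\tau y_\tau=h_\varnothing s_2\cdots s_m$. Apply the functional $y^S\mapsto w(S)f(S)$ to it. By (A2), we may subtract a constant from $f$ separately for each $\tau$. Hence

$$
\mathbb E_\mu[f\mid\sigma_1=+]-\mathbb E_\mu[f\mid\sigma_1=-]
=\sum_\tau\sum_{i\notin\tau}h_{\tau,i}\,w(\tau\cup i)\,\big[f(\tau\cup i)-f(+,\tau)\big].\tag{A7}
$$

Each square bracket is either zero or the change of $f$ under one sign flip. The flip is at $1$ when $i=1^-$, and at $j$ when $i=j^+$ and $\tau_j=-$. The exchange bound therefore gives

$$
\sum_\tau\sum_{i\notin\tau}w(\tau\cup i)\big[f(\tau\cup i)-f(+,\tau)\big]^2\le\kappa\,\mathcal D(f).
$$

The variance of $\mathbb E_\mu[f\mid\sigma_1]$ is $W_+W_-$ times the square of (A7). By the Cauchy–Schwarz inequality and (A6),

$$
\operatorname{Var}_\mu\big(\mathbb E_\mu[f\mid\sigma_1]\big)\le m\kappa^2\,\mathcal D(f).\tag{A8}
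$$

Finally, reveal the signs one at a time and apply (A8) to each conditional measure. The average of the corresponding conditional form is at most $\mathcal D(f)$. Summing the variances of the $m$ martingale increments proves (17). ∎
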